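# WHEN A DENSITY CAN BE SEPARATED FROM A SINGULAR PART: A CRITERION FOR COORDINATE-FREE MODELS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Murthy [12] showed that the window estimators of Parzen [13] remain consistent at a continuity point of the density when the distribution has jumps, provided the jumps satisfy a summability condition. Pointwise results of this kind leave open whether a sample reveals how much of the distribution has a density at all. We settle this for distributions $f\,dx+\nu$ on $R^d$ in which $\nu$ may be any measure carried by a member of a given $\sigma$-ideal of null sets, the ideal being invariant under smooth changes of coordinates.

There are exactly two cases. Suppose the admissible measures $\nu$ concentrate on small volumes at a common rate, however slow. Then the window estimator, clipped at a suitable height, converges almost surely in $L_1$ to $f$, with no condition on $f$. The mass of $\nu$ is estimated consistently, and all but a vanishing fraction of the observations are assigned to the right component. Suppose there is no common rate. Then no test of asymptotic level $\alpha$ on the smooth densities keeps its asymptotic power above $\alpha$ against every admissible purely singular distribution.

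Sets of packing dimension less than $d$ fall under the first case, and sets of Hausdorff dimension zero under the second. For rotation invariant ideals, the same criterion decides whether the spectral density of a stationary complex Gaussian sequence can be estimated in $L_1$ in the presence of a singular spectrum.

**1. Clipped window estimators and a condition on the singular part.** Let $X_1,X_2,\dots$ be independent observations from a law $\mu$ on $R^d$ with Lebesgue decomposition

$$\mu=f\,dx+\nu,\qquad \theta=\nu(R^d).\tag{1.1}$$

Thus $\nu$ contains both the jumps and the singular continuous part. We write $|A|$ for Lebesgue measure and $\|\cdot\|$ for the total variation norm.

By a window we mean any Borel function $K\ge0$ with integral one. Put $K_h(x)=h^{-d}K(x/h)$, and let

$$h_n\to0,\qquad nh_n^d\to\infty .\tag{1.2}$$

The estimator of [12] and [13] is

$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i).\tag{1.3}$$

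It has integral one, so $\int|f_n-f|\ge\theta$ however well it behaves at individual points. We therefore clip it at a height $M_n$ and put

$$\hat f_n=\min(f_n,M_n),\qquad \hat\theta_n=1-\int\hat f_n .\tag{1.4}$$

We also classify $X_i$ as singular when

$$\int_{\{f_n>M_n\}}K_{h_n}(x-X_i)\,dx>\tfrac12 .\tag{1.5}$$

If $M_n\to\infty$ and $f_n(x)$ is bounded in probability, then $\hat f_n(x)=f_n(x)$ with probability tending to one. Pointwise consistency and asymptotic normality are thus unaffected by clipping.

An *ideal* $\mathcal I$ will mean a family of Borel sets of Lebesgue measure zero that is closed under countable unions and under passage to Borel subsets. It is *coordinate-free* if every $C^\infty$ diffeomorphism of $R^d$ maps its members to its members. Let $S(\mathcal I)$ be the class of finite measures carried by some member of $\mathcal I$. Our model consists of the laws (1.1) with $\nu\in S(\mathcal I)$. The countable sets form a coordinate-free ideal, and give the distributions treated in [12].

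A *cube of level $k$* is a half-open dyadic cube of side $2^{-k}$. Define

$$e_k(\nu;\omega)=\inf\{\nu(A^c):\ A\text{ is a union of cubes of level }k,\ |A|\le\omega\}.\tag{1.6}$$

A sequence of positive numbers $\omega_k\to0$ is a *rate* for $\nu$ if $e_k(\nu;\omega_k)\to0$. A singular measure is nearly carried by a compact null set, so $e_k(\nu;\omega)\to0$ for each fixed $\omega>0$. Every singular measure therefore has some rate. The condition that governs our problem is the following.

**(R)** *There is one sequence $\{\omega_k\}$ that is a rate for every $\nu\in S(\mathcal I)$.*

We record a rule for countable sums. If $\nu=\sum\nu_i$ is finite and $\nu_i$ has rate $\{c_i\omega_k\}$, then $\nu$ has rate $\{\omega_k^{1/2}\}$. Indeed, for fixed $J$ and all large $k$,

$$e_k(\nu;\omega_k^{1/2})\le\sum_{i\le J}e_k(\nu_i;c_i\omega_k)+\sum_{i>J}\|\nu_i\|.\tag{1.7}$$

When $\nu=0$, the $L_1$ consistency of (1.3) under (1.2) is part of the theorem of Devroye [3]. Saha and Ramdas [14] recently obtained $L_1$ consistency for every discrete $\nu$ by discarding repeated observations. A continuous $\nu$ produces no repetitions. Barron, Györfi and van der Meulen [1] estimate $\mu$ in total variation when its nonatomic part is dominated by a known measure. Devroye and Györfi [5] showed that $\mu$ cannot be so estimated without some restriction, but their result does not say when $f$ and $\theta$ can be recovered.

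General topological conditions for consistent procedures were given by Le Cam and Schwartz [9] and by Dembo and Peres [2]. The necessity part of the criterion in [2] assumes that all the laws have densities, and so does not apply here.

**2. Consistency of the clipped estimators under a common rate.** Let $\{\omega_k\}$ be a rate for $\nu$. Put $k(n)=\lfloor\log_2(1/h_n)\rfloor$ and choose the heights so that

$$M_n\to\infty,\qquad M_n\,\omega_{k(n)}\to0 .\tag{2.1}$$

Fix a Borel null set carrying $\nu$, and call an observation singular if it falls in that set. Write $f_n=u_n+v_n$, where $v_n$ collects the terms of (1.3) that come from singular observations. Since

$$\min(u_n,M_n)\le\hat f_n\le u_n+\min(v_n,M_n),$$

we have

$$\int|\hat f_n-f|\le U_n+V_n+\int(f-M_n)^+,\qquad U_n=\int|u_n-f|,\quad V_n=\int\min(v_n,M_n).\tag{2.2}$$

The treatment of $U_n$ is standard. We have $Eu_n=K_{h_n}*f\to f$ in $L_1$. Replace $K$ by zero where $K>L$ or $|x|>L$, and discard the observations with $|X_i|>L$. This changes $E\int|u_n-Eu_n|$ by an amount that tends to zero as $L\to\infty$, uniformly in $n$. What remains of $u_n$ is supported in a fixed bounded set and has integrated variance at most $L/(nh_n^d)$. The Schwarz inequality now gives $EU_n\to0$.

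For $V_n$, Jensen's inequality gives $EV_n\le\int\min(K_{h_n}*\nu,M_n)$. Let $A$ be a union of cubes of level $k(n)$. Their side is at least $h_n$, so $A+[-Lh_n,Lh_n]^d$ has volume at most $(1+2L)^d|A|$. Splitting $\nu$ according to $A$, and $K$ according to $[-L,L]^d$, we obtain

$$\int\min(K_{h_n}*\nu,M_n)\le(1+2L)^dM_n\omega_{k(n)}+e_{k(n)}(\nu;\omega_{k(n)})+\int_{R^d\setminus[-L,L]^d}K .\tag{2.3}$$

Letting $n\to\infty$ and then $L\to\infty$ shows that $EV_n\to0$.

Changing one observation changes $U_n$ or $V_n$ by at most $2/n$. By McDiarmid's inequality [10], used here as in Devroye [4], each differs from its mean by more than $\epsilon$ with probability at most $2e^{-n\epsilon^2/2}$. Both therefore tend to zero almost surely.

It remains to examine (1.5). The set $D_n=\{f_n>M_n\}$ has volume at most $1/M_n$. The number of observations wrongly called singular, divided by $n$, is at most

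$$2\int_{D_n}u_n\le2U_n+2\int_{D_n}f .$$

The number of singular observations missed, divided by $n$, is at most $2\int_{D_n^c}v_n\le2V_n$. Both bounds tend to zero almost surely. This establishes

**Theorem 1.** *Let $\mathcal I$ be an ideal satisfying* (R) *with the sequence $\{\omega_k\}$. Let $K$ be any window, and let $h_n$ and $M_n$ satisfy* (1.2) *and* (2.1). *Then for every law* (1.1) *with $\nu\in S(\mathcal I)$, almost surely,*

$$\int|\hat f_n-f|\to0,\qquad\hat\theta_n\to\theta,$$

*and the fraction of observations misclassified by* (1.5) *tends to zero.*

If a bound $f\le M$ is known in advance, (2.2) and (2.3) show that the constant height $M_n=M$ estimates $f$ and $\theta$ consistently for every singular $\nu$. We shall see that it is of no help to know only that $f$ is infinitely differentiable with compact support.

**3. Necessity of a common rate for any method.** We give the laws their weak topology, metrized by

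$$\beta(\sigma,\sigma')=\sup\Big\{\int g\,d(\sigma-\sigma'):\ |g|\le1,\ \mathrm{Lip}(g)\le1\Big\}.$$

On the laws of a complete separable metric space this metric is complete (Dudley [6], Chapter 11). Clearly $\beta(\sigma,\sigma')\le\|\sigma-\sigma'\|$. Moving mass only within cubes of level $l$ changes a law by at most $\sqrt d\,2^{-l}$ in $\beta$.

The main step is to extract one rate from countably many closed sets. Its model is the fact that a $\sigma$-compact set of integer sequences is eventually dominated by a single sequence (see Kechris [8]).

**Lemma 1.** *Let $\mathcal I$ be a translation invariant ideal, and let $\mathcal G$ be a set of probability densities that is $L_1$-dense among all probability densities. Let $\mathcal A_1\subset\mathcal A_2\subset\cdots$ be weakly closed sets of laws. Suppose that their union contains every nonatomic law in $S(\mathcal I)$, and contains no law with density in $\mathcal G$. Then* (R) *holds.*

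**Proof.** *Choice of the rate.* Let $\mathcal B_j$ be the set of laws $\sigma$ such that every law $\sigma'$ with $\|\sigma'-\sigma\|\le1/j$ belongs to $\mathcal A_j$. These sets increase with $j$. We claim that the weak closure of $\mathcal B_j$ contains no absolutely continuous law.

Suppose that $\sigma_i\in\mathcal B_j$ and $\sigma_i\to g\,dx$. Choose $g'\in\mathcal G$ with $\int|g-g'|<1/j$, and fix a level $l$. Rescale $\sigma_i$ on each cube $Q$ of level $l$ so that $Q$ receives mass $\int_Qg'$. If $\sigma_i(Q)=0$, place that mass anywhere in $Q$. The resulting law $\sigma_i'$ satisfies

$$\|\sigma_i'-\sigma_i\|=\sum_Q\Big|\sigma_i(Q)-\int_Qg'\Big|\ \longrightarrow\ \sum_Q\Big|\int_Q(g-g')\Big|<\frac1j .$$

Here we used that the boundaries of the cubes are null for $g\,dx$, together with Scheffé's lemma. Hence $\sigma_i'\in\mathcal A_j$ for large $i$. Also $\beta(\sigma_i',g'dx)\le\sqrt d\,2^{-l}$. Since $l$ is arbitrary and $\mathcal A_j$ is closed, $g'dx\in\mathcal A_j$. This contradiction proves the claim.

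Let $\mathcal C_m$ be the set of laws with a density that is at most $m$ and vanishes outside $[-m,m]^d$. It is weakly compact, so the claim puts it at positive distance from $\mathcal B_m$. We may therefore choose integers $k_1<k_2<\cdots$ with

$$\beta(\sigma,\sigma')>\sqrt d\,2^{-k_m}\qquad\text{for all }\sigma\in\mathcal B_m,\ \sigma'\in\mathcal C_m .\tag{3.1}$$

Now let $\nu$ be a nonatomic law whose support is a compact member of $\mathcal I$. Let $G_m$ be the union of the cubes $Q$ of level $k_m$ for which $\nu(Q)\le\sqrt m\,|Q|$. Then $|G_m^c|\le m^{-1/2}$. We shall prove that

$$\nu(G_m)\to0 .\tag{3.2}$$

*A category argument.* Suppose that (3.2) fails. Along a subsequence, to which $m$ is confined until (3.2) is proved, the indicators of $G_m$ converge weakly in $L_2(\nu)$ to a function $b$ with $0\le b\le1$ and $\int b\,d\nu>0$. The support $F$ of the measure $b\nu$ is a compact member of $\mathcal I$.

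Take a dense sequence $z_1,z_2,\dots$ in $R^d$. Put $Y=F\times\{1,2,\dots\}$ and define $\pi:Y\to R^d$ by $\pi(x,i)=x+z_i$. We write $\pi\rho$ for the image of a measure $\rho$. Consider the laws on $Y$ of the form

$$\rho^*=\sum_{i\le I}(a_i\,b\,\nu)\otimes\delta_i,\tag{3.3}$$

where $I$ is finite and the $a_i\ge0$ are bounded Borel functions. They are dense among all laws on $Y$, because each point mass on $F$ is a limit of normalized restrictions of $b\nu$ to small balls. They are also nonatomic. The laws having an atom of mass at least $1/l$ form a closed set for each $l$. Hence the nonatomic laws on $Y$ form a dense $G_\delta$.

If $\rho$ is nonatomic, then $\pi\rho$ is nonatomic and is carried by $\bigcup_i(F+z_i)\in\mathcal I$. The closed sets $\{\rho:\pi\rho\in\mathcal A_j\}$ thus cover a dense $G_\delta$. By Baire's theorem one of them contains an open ball, say with centre $\rho_0$ and radius $2\epsilon$. We increase $j$, if necessary, so that $1/j\le\epsilon$. We claim that

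$$\beta(\rho,\rho_0)<\epsilon\quad\text{implies}\quad\pi\rho\in\mathcal B_j .\tag{3.4}$$

Put $\sigma=\pi\rho$, and let $\sigma'$ be a law with $\|\sigma'-\sigma\|\le1/j$. Write $\sigma'=w\sigma+\gamma$, where $w\sigma$ is the minimum of the two measures. Then $0\le w\le1$ and $\|\gamma\|=\|(1-w)\sigma\|\le1/(2j)$.

Since $\pi(Y)$ is dense in $R^d$, there are measures $\gamma_l$ on $Y$, of the same mass as $\gamma$, with $\pi\gamma_l\to\gamma$ weakly. The laws $(w\circ\pi)\rho+\gamma_l$ are within $1/j$ of $\rho$ in total variation, so they lie in the ball. Their images $w\sigma+\pi\gamma_l$ therefore belong to $\mathcal A_j$, and so does their limit $\sigma'$. This proves (3.4).

*The contradiction.* Choose $\rho^*$ of the form (3.3) with $\beta(\rho^*,\rho_0)<\epsilon$, and put

$$\rho_m=c_m\sum_{i\le I}(a_i\,1_{F\cap G_m}\,\nu)\otimes\delta_i,$$

where $c_m$ makes the total mass one. By the definition of $b$, we have $c_m\to1$ and $\rho_m\to\rho^*$. By (3.4), $\pi\rho_m\in\mathcal B_j\subset\mathcal B_m$ for large $m$.

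On the other hand, spread each measure $a_i1_{F\cap G_m}\nu$ uniformly within every cube of level $k_m$, and then translate it by $z_i$. Adding and multiplying by $c_m$ gives a law within distance $\sqrt d\,2^{-k_m}$ of $\pi\rho_m$. This law is carried by a bounded set that does not depend on $m$. By the definition of $G_m$, its density is at most

$$c_m\sqrt m\,\sum_{i\le I}\sup a_i .$$

It therefore belongs to $\mathcal C_m$ for large $m$. This contradicts (3.1), and (3.2) is proved.

*Conclusion.* Put $\omega_k=\max(m^{-1/2},2^{-k})$ for $k_m\le k<k_{m+1}$, and $\omega_k=1$ for $k<k_1$. The set $G_m^c$ is a union of cubes of level $k$ whenever $k\ge k_m$. By (3.2), $\{\omega_k\}$ is a rate for every nonatomic law whose support is a compact member of $\mathcal I$. It is also a rate for every point mass. By inner regularity, each member of $S(\mathcal I)$ is a countable sum of multiples of such laws. Hence (1.7) gives (R) with the sequence $\{\omega_k^{1/2}\}$. ∎

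A test is a Borel function $T_n$ of $(X_1,\dots,X_n)$ with values in $[0,1]$. We call a sequence of tests *informative* if, for some $\alpha\in[0,1)$,

$$\begin{aligned}
\limsup_n E_\mu T_n&\le\alpha&&\text{for every }\mu\text{ with a density in }C_c^\infty,\\
\liminf_n E_\nu T_n&>\alpha&&\text{for every nonatomic law }\nu\in S(\mathcal I).
\end{aligned}\tag{3.5}$$

This asks very little. Neither error probability has to tend to zero, no uniformity is required, and mixtures are not considered.

A Borel test can react to arithmetic properties of the observations, and its power need not be weakly continuous. The next lemma removes this difficulty.

**Lemma 2.** *If $\mathcal I$ is coordinate-free and has an informative sequence of tests, then it has one in which each test is continuous Lebesgue almost everywhere.*

**Proof.** Enumerate the open balls with rational centre and radius. Let $\psi_l\ge0$ be a smooth function that is positive exactly on the $l$th ball. Multiply these functions by small positive constants, so that $\sum_l\sup|\nabla\psi_l|\le\frac12$ and the suprema of their derivatives of each order, including order zero, are summable in $l$. Let $W_1,W_2,\dots$ be independent and uniform on the unit ball. Then

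$$\phi(x)=x+\sum_l\psi_l(x)W_l$$

is always a $C^\infty$ diffeomorphism of $R^d$. Define

$$\bar T_n(x_1,\dots,x_n)=E\,T_n(\phi(x_1),\dots,\phi(x_n)).$$

Suppose that $x_1,\dots,x_n$ are distinct. Choose disjoint balls, with indices $l_1,\dots,l_n$, that contain them, and let $y_i$ vary in the ball with index $l_i$. Condition on all the $W_l$ other than $W_{l_1},\dots,W_{l_n}$. The points $\phi(y_i)$ are then independent and uniform on balls whose centres and positive radii depend continuously on the $y_i$. The conditional expectation of $T_n$ is therefore continuous in $(y_1,\dots,y_n)$. By dominated convergence, $\bar T_n$ is continuous at $(x_1,\dots,x_n)$.

Finally, $E_\mu\bar T_n$ is the average over $\phi$ of $E_{\phi\mu}T_n$. Each $\phi$ preserves the two classes of laws in (3.5). Fatou's lemma shows that $\{\bar T_n\}$ satisfies (3.5) with the same $\alpha$. ∎

Suppose now that $\mathcal I$ is translation invariant and has an informative sequence of almost everywhere continuous tests. As in [2], we pass from the tests to closed sets. Let $\mathcal A_j$ be the weak closure of

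$$\{\mu:\ E_\mu T_n\ge\alpha+1/j\ \text{ for all }n\ge j\}.\tag{3.6}$$

By (3.5), the union of these sets contains all nonatomic laws in $S(\mathcal I)$. The map $\mu\mapsto E_\mu T_n$ is weakly continuous at every absolutely continuous law. Any such law in $\mathcal A_j$ therefore satisfies the inequalities in (3.6), and so cannot have a density in $C_c^\infty$. Lemma 1 now gives (R).

An estimator $\tilde\theta_n$ that is consistent whenever $f\in C_c^\infty$, the case $f=0$ included, yields the informative tests $T_n=\min(1,|\tilde\theta_n|)$, with $\alpha=0$. The estimator $\hat\theta_n$ of (1.4) is a continuous function of the sample, because translation is continuous in $L_1$. Together with Theorem 1 and Lemma 2, these observations prove our main result.

**Theorem 2.** *For a coordinate-free ideal $\mathcal I$ the following are equivalent.*

(a) *Condition* (R) *holds.*

(b) *For every window and every sequence* (1.2) *there are heights $M_n$ for which the conclusions of Theorem 1 hold for all laws with $\nu\in S(\mathcal I)$.*

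(c) *Some sequence of estimators converges in probability to $\theta$ for all laws with $f\in C_c^\infty$ and $\nu\in S(\mathcal I)$.*

(d) *There is an informative sequence of tests.*

*If $\mathcal I$ is only translation invariant, the same holds provided the statistics in* (c) *and* (d) *are required to be continuous almost everywhere.*

An $L_1$ consistent estimator of $f$ gives (c) by integration, and a consistent classification of the observations gives (c) by counting. Both are therefore also equivalent to (R) in a coordinate-free model. Whenever any method separates the two components in such a model, the clipped window estimator does so too.

When (R) fails, the failure is complete. Any estimator of $\theta$ that is consistent for all densities in $C_c^\infty$ tends to $0$ in probability, along a subsequence, for some law in the model with $\theta=1$.

**4. Singular parts that can be separated, and those that cannot.** A set of packing dimension less than $d$ is a countable union of bounded sets of upper box dimension less than $d$ (Falconer [7], Chapter 3). For each of these bounded sets there is an $\eta>0$ such that the cubes of level $k$ meeting it have total volume $O(2^{-\eta k})$. By (1.7), the ideal generated by the Borel sets of packing dimension less than $d$ satisfies (R) with $\omega_k=k^{-2}$. It contains the countable sets and all countable unions of smooth submanifolds of positive codimension.

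Next let $\varphi$ be a positive increasing function with $\varphi(0+)=0$. Let $\mathcal I_\varphi$ consist of the Borel sets whose Lebesgue measure and Hausdorff $\varphi$-measure are both zero. This ideal is coordinate-free, since diffeomorphisms are locally Lipschitz.

Given any positive sequence $\omega_k\to0$, choose integers $1\le k_1<l_1<k_2<l_2<\cdots$ successively so that

$$2^{dN_i}\omega_{k_i}\le\tfrac12,\qquad 2^{dk_i}\varphi(\sqrt d\,2^{-l_i})\le1/i,\qquad l_i\ge(i+1)k_i,\tag{4.1}$$

where $N_i=\sum_{j<i}(l_j-k_j)$. Let $C\subset[0,1]^d$ be the compact set of points each of whose coordinates has a binary expansion with zeros in the places $k_i+1,\dots,l_i$, for every $i$. Let $\nu$ be the law on $C$ under which the remaining digits are independent and fair.

For each $i$, the set $C$ is covered by $2^{dk_i}$ closed cubes of side $2^{-l_i}$. Hence $C\in\mathcal I_\varphi$. Every cube $Q$ of level $k_i$ satisfies $\nu(Q)\le2^{dN_i}|Q|$, so $e_{k_i}(\nu;\omega_{k_i})\ge\frac12$. Thus (R) fails for $\mathcal I_\varphi$. Taking $\varphi(r)=1/\log(1/r)$ near zero shows that it fails for the sets of Hausdorff dimension zero.

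The same construction shows that no model is largest. Let $\mathcal I$ be coordinate-free and satisfy (R) with $\{\omega_k\}$. The set $C$ just constructed is not in $\mathcal I$. Let $v(r)$ be the volume of its $r$-neighbourhood, so that $v(0+)=0$. The cubes of level $k$ meeting a fixed diffeomorphic image of $C$ have total volume $O(v(2^{-k/2}))$. By (1.7), the ideal generated by $\mathcal I$ and all these images still satisfies (R).

Finally, we show that the first assertion of Theorem 2 needs more than affine invariance. Take $d=1$, and let $\mathcal I_0$ be generated by the affine images of all the sets $C$ with $l_i\ge(i+1)k_i$. By (4.1), condition (R) fails for $\mathcal I_0$.

Let $x_1,x_2,x_3$ lie in one such $C$, with $x_2\ne x_3$. Each of them is within $q^{-i-1}$ of a fraction with denominator $q=2^{k_i}$. The ratio $(x_1-x_2)/(x_3-x_2)$ is therefore within $O(q^{-i-1})$ of a fraction with denominator at most $q$. As $i$ is arbitrary, the ratio belongs to the null set $\Lambda$ of rational and Liouville numbers. The ratio is unchanged by affine maps.

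Classify an observation as singular if it is repeated, or if it can serve as $x_1$, with two other observations as $x_2$ and $x_3$, in a ratio belonging to $\Lambda$. Almost surely no observation from $f$ is so classified. A singular observation is so classified with probability tending to one, because it almost surely falls at an atom or in one of countably many generating sets of positive nonatomic mass. The fraction so classified is thus consistent for $\theta$. We collect these facts in

**Theorem 3.**

(i) *Let $h_n=n^{-a}$ with $0<a<1/d$, and let $M_n=\log n$. The conclusions of Theorem 1 hold for every window, every $f$, and every $\nu$ carried by countably many Borel sets of packing dimension less than $d$.*

(ii) *For no $\varphi$ does $\mathcal I_\varphi$ have an informative sequence of tests. In particular, neither $\theta$ nor $f$ (in $L_1$) can be estimated consistently for all laws with $f\in C_c^\infty$ and $\nu$ carried by a set of Hausdorff dimension zero.*

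(iii) *Every coordinate-free ideal for which $\theta$ can be estimated consistently is contained in a strictly larger one with the same property.*

(iv) *On the line there is an affine invariant ideal for which* (R) *fails and $\theta$ has a consistent Borel estimator.*

**5. The spectral density of a Gaussian sequence with a singular spectrum.** The windows of [12] were taken over from spectral analysis [11], where the same question arises. Let $\mathbb T=R/\mathbb Z$, and let $\{Z_t\}$ be a centred, stationary, circular complex Gaussian sequence of unit variance with

$$EZ_{s+t}\bar Z_s=\int_{\mathbb T}e^{2\pi itx}\,d\mu(x),\qquad\mu=f\,dx+\nu .$$

When $\log f$ is integrable, the mass of $\nu$ is the variance of the deterministic component in Wold's decomposition. Ideals, rates and condition (R) are defined on $\mathbb T$ by means of dyadic arcs.

Let $K$ be a bounded window of compact support, and assume (1.2) with $d=1$. Put

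$$f_n(x)=\int_{\mathbb T}K_{h_n}(x-y)\,\frac1n\Big|\sum_{t=1}^nZ_te^{-2\pi ity}\Big|^2dy,\qquad\hat f_n=\min(f_n,M_n).\tag{5.1}$$

Then $Ef_n=\Gamma_n*\mu$, where $\Gamma_n$ is the convolution of $K_{h_n}$ with the Fejér kernel of order $n$. For a large fixed $L$, the mass of $\Gamma_n$ outside $[-Lh_n,Lh_n]$ is $O(1/(nh_n))$. If $\nu$ has rate $\{\omega_k\}$ and (2.1) holds, the proof of (2.3) therefore gives

$$\int\min(\Gamma_n*\nu,M_n)\to0 .\tag{5.2}$$

Fix $B>0$ and put $g=\min(f,B)$. We may represent $Z$ as the sum of two independent Gaussian sequences with spectral measures $g\,dx$ and $(f-g)\,dx+\nu$. Let $u_n$ and $v_n$ be the unclipped estimates (5.1) formed from these two sequences.

We have $u_n(x)=n^{-1}z^*Hz$, where $z$ consists of the first $n$ terms of the first sequence and $H$ is a Hermitian Toeplitz matrix. By Bessel's inequality, the squared Hilbert–Schmidt norm of $H$ is at most $n\int K_{h_n}^2$. The covariance matrix $\Sigma$ of $z$ has operator norm at most $B$. Hence

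$$\operatorname{Var}u_n(x)=n^{-2}\operatorname{tr}(H\Sigma H\Sigma)\le\frac{B^2\sup K}{nh_n}.$$

Since also $\Gamma_n*g\to g$ in $L_1$, we obtain $E\int|u_n-g|\to0$.

For each $x$, the quantity $f_n(x)^{1/2}$ is a seminorm of the observations. It follows that

$$\big|\hat f_n^{1/2}-\min(u_n,M_n)^{1/2}\big|\le\min(v_n,M_n)^{1/2}.$$

By Jensen's inequality and (5.2), $\limsup E\int\min(v_n,M_n)\le\int(f-g)$. The triangle inequality now gives

$$\limsup_n\Big(E\int\big(\hat f_n^{1/2}-f^{1/2}\big)^2\Big)^{1/2}\le2\Big(\int(f-g)\Big)^{1/2}.$$

Letting $B\to\infty$ and applying the Schwarz inequality, we conclude that $E\int|\hat f_n-f|\to0$.

For the converse, Lemma 2 is not needed. At an absolutely continuous $\mu$ the covariance matrix of $(Z_1,\dots,Z_n)$ is nonsingular, and this matrix depends continuously on $\mu$ in the weak topology. So $E_\mu T_n$ is weakly continuous at such $\mu$ for every Borel test.

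Lemma 1 holds on $\mathbb T$ with the same proof, rotations taking the place of translations. We apply it to the sets (3.6), taking for $\mathcal G$ the nonnegative trigonometric polynomials of integral one. These are the spectral densities of the finite moving averages of unit variance. Finally, an $L_1$ consistent estimator $\tilde f_n$ gives a consistent test, which rejects when $\int\tilde f_n<\frac12$. We have arrived at

**Theorem 4.** *For a rotation invariant ideal $\mathcal I$ on $\mathbb T$, and Gaussian sequences as above, the following are equivalent.*

(a) *Condition* (R) *holds.*

(b) *For suitable heights $M_n$, the estimator* (5.1) *satisfies $E\int|\hat f_n-f|\to0$ whenever $\nu\in S(\mathcal I)$.*

(c) *Some estimator of $f$ is consistent in $L_1$, in probability, whenever $\nu\in S(\mathcal I)$.*

(d) *For some $\alpha<1$ there are tests with $\limsup E_\mu T_n\le\alpha$ for every finite moving average, and $\liminf E_\nu T_n>\alpha$ for every nonatomic spectral law $\nu\in S(\mathcal I)$.*
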